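# The Logarithmic Price of Time Inconsistency in Regular Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who applies the same coherent risk functional at every stage generally fails to carry out the plan that was optimal at the start. This paper determines how much is lost over $T$ stages. We consider uniformly mixing Markov decision problems with bounded, continuously distributed stage costs and a nondegenerate risk neutral optimum. The functional $\mathcal R$ is law invariant, coherent, and dominated by an Average Value-at-Risk of level below one.

The loss is $K\,\mathcal R(N)^2\log T+O(1)$, where $N$ is standard normal and $K\ge0$ is an explicit constant of the decision problem. The formula holds for the naive decision maker, who solves the remaining problem exactly at every stage, and for the sophisticated one, who anticipates later decisions. Ignoring risk altogether loses only $O(1)$. If $K>0$ and $\mathcal R$ is not the expectation, acting on $\mathcal R$ at every stage is therefore eventually worse than acting risk neutrally, as judged by $\mathcal R$ itself. The proof rests on a regularity estimate for the Bellman equation, which determines the first decision of an optimal plan to leading order.

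**Keywords:** Risk Measures, Time Consistency, Markov Decision Processes, Re-optimization
**Classification:** 90C40, 90C15, 91B30

## 1 Introduction

Multistage plans are seldom executed as they were computed. Usually the first decision is implemented, new data are observed, and the remaining problem is solved again. For an expected cost this does no harm. For a risk functional such as the Average Value-at-Risk, the new solution may contradict the old one.

Pflug and Pichler [18] ask whether a decision maker can pursue the original goal while keeping the initial risk functional. They show by examples that preferences can then be reversed, and they propose to adjust the functional as information arrives. A reversal does not tell us the size of the damage, however. The errors of many stages might cancel, stay bounded, or accumulate.

We settle this question for a class of regular problems. The costs are bounded and have densities, the dynamics mix uniformly, and the risk neutral optimum is nondegenerate; see (A1)–(A3) below. The functional $\mathcal R$ is law invariant and coherent, with $\mathcal R\le\mathsf{AV@R}_\alpha$ for some $\alpha<1$. Let $S_T$ be the total cost of $T$ stages, and let $g$ and $s^2$ be the mean and the asymptotic variance per stage under the risk neutral policy. We prove that

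$$
\mathcal R(S_T)=Tg+s\sqrt T\,\mathcal R(N)+
\begin{cases}
O(1)&\text{for the optimal plan and the risk neutral policy,}\\[2pt]
\dfrac{\bar\kappa}{s^2}\,\mathcal R(N)^2\log T+O(1)&\text{if }\mathcal R\text{ is applied anew at every stage.}
\end{cases}
$$

The constant $\bar\kappa\ge0$ measures how cheaply variance can be reduced near the risk neutral optimum. Foresight does not help, since the naive and the sophisticated decision maker pay the same logarithmic term. That term also stays the same when the outcome is judged by any other functional of the class, the expectation included.

The mechanism is as follows. With $n$ stages left, the functional puts a price of order $n^{-1/2}$ on variance. The decision maker responds with a precaution whose expected cost is of order $1/n$. These costs add up to a harmonic series, while all precautions together lower the standard deviation of $S_T$ only by a bounded amount.

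The difficulty is to prove this for the exact re-optimizer. The optimal plan depends on the history, and its first decision affects a value of order $n$ only at order $1/n$. An expansion of the optimal value up to $o(1)$ therefore says nothing about that decision. We need the curvature of the value function at the scale of a single stage, and most of the paper is devoted to it.

### Relation to Other Work and Outline

The distinction between precommitted, naive and sophisticated behavior is due to Strotz [25] and Pollak [19]. By Kupper and Schachermayer [14], and by [18], law invariant coherent functionals are time consistent only in exceptional cases. One remedy is to nest conditional functionals, as in Ruszczyński [21]. Another is to adapt the conditional functionals to a given policy, as in [18] and in Shapiro and Li [24]. Chow et al. [10] built a dynamic program on the decomposition of [18], and Hau et al. [12] showed that it can be suboptimal. Exact methods add the accumulated cost to the state (Bäuerle and Ott [6], Bäuerle and Glauner [5]), and we use this augmentation.

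Closest to our question are Rudloff, Street and Valladão [20], who define the gap between planned and implemented policies and compute it in portfolio examples. For continuous time mean–variance portfolios, sophisticated and naive policies are known explicitly (Basak and Chabakauri [4], Chen and Zhou [8]). We know of no earlier result that gives the growth rate of the gap for coherent risk functionals in a general class of mixing problems.

Several tools are borrowed. The martingale decomposition of a controlled cost goes back to Mandl [16]; see Chen, Epstein and Zhang [9] for risk averse choice at the central limit scale. Trading mean against variance by perturbations of order $n^{-1/2}$ appears in Moulin's work on channel coding [17]. Section 3 is a variant of Lindeberg's method, cf. Bolthausen [7]. Section 5 passes from a coarse approximation to fine regularity, an idea familiar from Avellaneda and Lin [3] and Savin [22].

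**Outline of the paper.** Section 2 introduces the setting. Sections 3 and 4 provide the tools, and Section 5 identifies the first decision. The main result is Theorem 10 in Section 6. Section 7 treats preferences that are updated along the way. The Appendix contains an example.

## 2 Risk Functionals and the Decision Problem

A *spectrum* is a nondecreasing probability density $\sigma$ on $[0,1]$. It defines the spectral risk functional [1]

$$\mathcal R_\sigma(Y)=\int_0^1F_Y^{-1}(p)\,\sigma(p)\,dp .$$

On an atomless space, the law invariant coherent risk functionals [2] are the suprema of spectral ones (Kusuoka [15]).

**Definition 1.** For $\Lambda\ge1$, the class $\mathfrak R_\Lambda$ consists of the functionals $\mathcal R=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma$, where $\mathcal S$ is a nonempty set of spectra bounded by $\Lambda$.

These are the law invariant coherent functionals with $\mathcal R\le\mathsf{AV@R}_{1-1/\Lambda}$. For suitable $\Lambda$ they include the Average Value-at-Risk, its mixtures with the expectation, and the coherent expectiles. We always take $\mathcal S$ to be the convex set of *all* spectra $\sigma\le\Lambda$ with $\mathcal R_\sigma\le\mathcal R$.

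Each $\mathcal R\in\mathfrak R_\Lambda$ dominates the expectation and is $\Lambda$-Lipschitz on $L^1$. We write $N$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Then $\mathcal R(N)>0$ unless $\mathcal R=\mathbb E$.

With the convention $\sigma(0-)=0$,

$$\mathcal R_\sigma(Y)=\int_{[0,1)}\inf_q\big\{(1-\alpha)q+\mathbb E(Y-q)^+\big\}\,d\sigma(\alpha).$$

Consequently, for $\varepsilon\ge 0$,

$$\mathbb E(Y-q)^+\le\mathbb E(Y'-q)^++\varepsilon\ \text{ for all }q\quad\Longrightarrow\quad\mathcal R(Y)\le\mathcal R(Y')+\Lambda\varepsilon. \tag{1}$$

### The Decision Problem

The states $x\in\mathcal X$ and the actions $a\in\mathcal A$ form compact metric spaces. The stage cost $c$ and the next state $x'$ have a joint law $P(\cdot\,|x,a)$, which is weakly continuous in $(x,a)$. Costs are uniformly bounded. Policies may be randomized and history dependent, and $S_n=c_0+\dots+c_{n-1}$. The following three assumptions are in force throughout.

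**(A1) Mixing.** There are $\delta\in(0,1)$, a probability measure $\mu$ on $\mathcal X$, and intervals $I(x,a,x')$ of length $\delta$, depending measurably on their arguments, such that
$$P(dc,dx'|x,a)\ge\delta\,\mu(dx')\,\mathrm{Unif}_{I(x,a,x')}(dc).$$
Moreover, $c$ has a density that is bounded uniformly in $(x,a)$.

For a bounded function $w$ on $\mathcal X$, with $\operatorname{osc}w=\sup w-\inf w$, this gives

$$|\mathbb E_{x,a}w(x')-\mathbb E_{\bar x,\bar a}w(x')|\le(1-\delta)\operatorname{osc}w. \tag{2}$$

The risk neutral Bellman operator is thus a contraction for $\operatorname{osc}$ (cf. [13, Chapter 3]). Hence there are $g\in\mathbb R$ and a continuous function $h$ such that

$$\xi:=c+h(x')-h(x)-g,\qquad\Delta(x,a):=\mathbb E_{x,a}\,\xi$$

satisfy $\min_a\Delta(x,a)=0$ for every $x$. The number $\Delta(x,a)$ is the expected excess cost of the action $a$.

**(A2) Nondegeneracy.** The function $\Delta(x,\cdot)$ has a unique zero $a^*(x)$, and for some constant $C$,
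$$\|P(\cdot|x,a)-P(\cdot|x,a^*(x))\|_{TV}\le C\sqrt{\Delta(x,a)}.$$

We call $a^*$ the *risk neutral policy*. It is continuous, and by (2) its state process has a unique invariant law $\nu$. Put $s^2=\int\mathbb E_{x,a^*(x)}\xi^2\,\nu(dx)$, which is positive by (A1). Again by (2), there is a continuous function $k$ such that

$$\Gamma(x,a):=\mathbb E_{x,a}\big[\xi^2+k(x')\big]-k(x)-s^2$$

vanishes at $a=a^*(x)$. This function measures the effect of an action on the long run variance. By (A2), $|\Gamma|\le C\sqrt\Delta$.

**(A3) Mean–variance tradeoff.** There is a function $\kappa$ such that, uniformly in $x$ as $\theta\downarrow0$,
$$\min_a\Big\{\Delta(x,a)+\tfrac\theta2\Gamma(x,a)\Big\}=-\kappa(x)\theta^2+O(\theta^3).$$

The function $\kappa$ is then continuous and nonnegative. We set $\bar\kappa=\int\kappa\,d\nu$.

*Remark 2.* Let $\mathcal X$ be finite and $\mathcal A\subset\mathbb R^d$, and let the kernel be Lipschitz in $a$ for the total variation norm. Suppose that $a^*(x)$ is unique and interior, that $\Delta$ and $\Gamma$ are $C^3$ near it, and that $\nabla_a^2\Delta$ is positive definite there. Then (A2) and (A3) hold by Taylor's formula, with

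$$\kappa(x)=\tfrac18\,\nabla_a\Gamma^\top(\nabla^2_a\Delta)^{-1}\nabla_a\Gamma\,\Big|_{a=a^*(x)}.$$

So $\bar\kappa>0$ unless $\nabla_a\Gamma$ vanishes at the optimum in every recurrent state.

### Naive and Sophisticated Decisions

We allow the functional to depend on the stage. Past costs play no role in the following definition, because coherent functionals are translation equivariant.

**Definition 3.** Let $\mathcal R_1,\mathcal R_2,\ldots\in\mathfrak R_\Lambda$, where $\mathcal R_n$ is used when $n$ stages remain.

(i) A policy is *naive* if, whenever $n$ stages remain, it takes the first action of a plan that minimizes $\mathcal R_n(S_n)$ among all policies starting from the current state.

(ii) A policy is *sophisticated* if it consists of randomized Markov rules $K_1,K_2,\dots$ with the following property. In every state, $K_n$ minimizes $\mathcal R_n(S_n)$ among all distributions of the first action, given that $K_{n-1},\dots,K_1$ are used afterwards.

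The minima are attained, since the attainable laws form weakly compact sets (cf. Schäl [23]). Our results hold for every measurable choice of minimizers.

### Notation

Constants $C$ and the symbol $O(\cdot)$ depend only on the decision problem and on $\Lambda$. From here to Proposition 8, and in all proofs, costs are rescaled so that $s=1$. Fix $B\ge1$ with $|\xi|\le B$. With $\Delta_t=\Delta(x_t,a_t)$ we have

$$S_n=ng+h(x_0)+Y_n,\qquad Y_n=M_n+A_n-h(x_n), \tag{3}$$

where $A_n=\sum_{t<n}\Delta_t\ge0$ and $M_n=\sum_{t<n}(\xi_t-\Delta_t)$ is a martingale.

For a measurable function $F$ on $\mathcal X\times\mathbb R$ put

$$P_aF(x,y)=\mathbb E_{x,a}F(x',y+\xi),\qquad D_zF(x,y)=F(x,y+z)-F(x,y).$$

We write $P_*$ for the operator of the risk neutral policy, and we identify every Markov rule with its operator. The supremum norm is $\|F\|$. The seminorm

$$[F]_y=\inf_{\alpha,\beta\in\mathbb R}\ \sup_{x\in\mathcal X,\ |z|\le B}|F(x,y+z)-\alpha-\beta z|$$

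measures the distance of $F$ from an affine function of the cost alone. If $|F(x',y+z)-\alpha-\beta z|\le\varepsilon$ for all $x'$ and $|z|\le B$, then (A2) gives

$$\big|P_aF(x,y)-P_*F(x,y)-\beta\Delta(x,a)\big|\le C\varepsilon\sqrt{\Delta(x,a)}. \tag{4}$$

A *loss function* is a convex, nondecreasing, $\Lambda$-Lipschitz function on $\mathbb R$.

## 3 Comparison with the Normal Distribution

For a $\Lambda$-Lipschitz function $f$ and $m\ge1$ define

$$u(m,y)=\mathbb Ef(y+\sqrt mN),\qquad U_m(x,y)=u(m,y)+\tfrac12u''(m,y)k(x).$$

Primes denote derivatives in $y$. We have $\partial_mu=u''/2$ and $|\partial_y^ju|\le C_jm^{-(j-1)/2}$ for $j\ge1$. Taylor's formula and the definition of $\Gamma$ give, for $m\ge2$,

$$P_aU_{m-1}-U_m=u'\Delta+\tfrac12u''\Gamma+O\big(|u'''|+m^{-3/2}\big), \tag{5}$$

with the derivatives taken at $(m,y)$. If the increment $\xi$ is replaced by $\xi-\Delta$, the same formula holds with $0$ in place of $\Delta$ and $\Gamma-\Delta^2$ in place of $\Gamma$. We call this the *centered* version of (5).

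**Lemma 4** (Normal bounds)**.** *Let $f$ be a loss function, $y\in\mathbb R$, and consider a policy for $n$ stages.*

*(i) It holds that $\mathbb Ef(y+Y_n)\ge u(n,y)-C$.*

*(ii) If $\Delta_t\le C_0/(n-t)$ almost surely for all $t$, then $|\mathbb Ef(y+M_n)-u(n,y)|\le C$.*

*(iii) If $\mathbb EA_n\le C_0\sqrt n$, then the quantile functions of $M_n$ and $\sqrt nN$ have $L^1$ distance at most $Cn^{1/3}$.*

*In (ii) and (iii) the constant also depends on $C_0$.*

*Proof.* Up to a constant, a loss function is a nondecreasing linear function plus a mixture, of mass at most $\Lambda$, of the functions $(y-q)^+-(-q)^+$. For the linear part, (i) and (ii) follow from (3). So let $f(y)=(y-q)^+$ and $\zeta=(y-q)/\sqrt m$. With $\varphi$ and $\Phi$ evaluated at $\zeta$,

$$u'=\Phi,\qquad u''=\varphi/\sqrt m,\qquad u'''=-\zeta\varphi/m.$$

The errors of order $1/m$ in (5) are not summable, so we absorb them in a bounded correction. Put

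$$v(m,y)=-\Phi\log\Phi-(1-\Phi)\log(1-\Phi),\qquad V_m=v+\tfrac12v''k,\qquad J=\frac{\varphi^2}{\Phi(1-\Phi)}.$$

By the bounds on Mills' ratio, $J$ lies between two positive multiples of $(1+|\zeta|)\varphi$. Every derivative of $v$ with respect to $\zeta$ is bounded by a polynomial times $\varphi$. Differentiation gives $v''/2-\partial_mv=-J/(2m)$. Therefore

$$
\begin{aligned}
P_aU_{m-1}-U_m&=\Phi\Delta+\frac{\varphi\,\Gamma}{2\sqrt m}+O\big(J/m+m^{-3/2}\big),\\
P_aV_{m-1}-V_m&=-\frac J{2m}+v'\Delta+\tfrac12v''\Gamma+O(m^{-3/2}).
\end{aligned} \tag{6}
$$

Since $\Gamma^2\le C\Delta$, we have $\varphi|\Gamma|/(2\sqrt m)\le\Phi\Delta/4+CJ/m$. Choose $C_1$ so large that $C_1J/(2m)$ exceeds the sum of the two errors of order $J/m$. Next,

$$\tfrac12C_1|v''\Gamma|\le\tfrac14\Phi\Delta+C\frac{(v'')^2}{\Phi},\qquad C_1|v'|\le\tfrac12\Phi+C\frac{|v'|^3}{\Phi^2}.$$

Both fractions are $O(m^{-3/2})$ uniformly in $\zeta$, because $\varphi/\Phi\le C(1+|\zeta|)$. Hence, for every action,

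$$P_a(U_{m-1}-C_1V_{m-1})\ge U_m-C_1V_m-Cm^{-3/2}.$$

Apply this along the policy for $m=n,\dots,2$. The functions $V_m$, $U_m-u$ and $U_1-f$ are uniformly bounded, and the last stage contributes $O(1)$. This proves (i).

For (ii), use the centered version of (6), where now $\Gamma-\Delta^2=O(m^{-1/2})$. The two right hand sides become $O(J/m+m^{-3/2})$ and $-J/(2m)+O(m^{-3/2})$. For large $C_1$, the processes $U-C_1V$ and $U+C_1V$ are thus a submartingale and a supermartingale, up to summable errors. This proves (ii).

For (iii), let $f$ be any 1-Lipschitz function. The centered version of (5) and the Cauchy–Schwarz inequality give

$$|\mathbb Ef(M_n)-\mathbb Ef(\sqrt nN)|\le C\sum_{t<n}\Big(\frac{\mathbb E\sqrt{\Delta_t}}{\sqrt{n-t}}+\frac1{n-t}\Big)\le Cn^{1/3}.$$

The supremum over such $f$ is the $L^1$ distance of the quantile functions. □

The risk neutral policy has $A_n=0$. By Lemma 4 and (1), every $\mathcal R\in\mathfrak R_\Lambda$ therefore satisfies

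$$
\begin{aligned}
\mathcal R(Y_n)&\ge\sqrt n\,\mathcal R(N)-C&&\text{for every policy},\\
\mathcal R(Y_n)&\le\sqrt n\,\mathcal R(N)+C&&\text{for the risk neutral policy}.
\end{aligned} \tag{7}
$$

## 4 Smoothing and Linearization

Under a Markov policy, the noise of many stages makes functions locally almost affine.

**Lemma 5** (Smoothing)**.** *Let $K_1,K_2,\dots$ be randomized Markov rules and $F_j=K_j\cdots K_1F$. Let $b_j(x)$ be the expectation of $A_j$ when $K_j,\dots,K_1$ are used from the state $x$.*

*(i) If $F$ is bounded, then*
$$|F_j(x,y)-F_j(\bar x,\bar y)|\le C(1+|y-\bar y|)\,\|F\|/\sqrt{j+1}.$$

*(ii) Let $\varepsilon_j=\|F\|/(j+1)$ if $F$ is bounded. Alternatively, let $\varepsilon_j=1/\sqrt{j+1}$ if $|F(x,y)-F(\bar x,\bar y)|\le1+|y-\bar y|$. In both cases there are, for each $y$, numbers $\alpha_j,\beta_j$ with $\beta_{j+1}=\beta_j+O(\varepsilon_j)$ and*
$$F_j(x,y+z)=\alpha_j+\beta_j\big(z+b_j(x)\big)+O(\varepsilon_j)\qquad(x\in\mathcal X,\ |z|\le B).$$

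*In particular, $[P_*^jF]_y\le C\|F\|/(j+1)$.*

*Proof.* (i) Generate each transition with a coin of success probability $\delta$. Upon success, draw $x'$ from $\mu$ and $c$ uniformly from $I(x,a,x')$. The actions do not depend on past costs. Given the coins, the states, the actions and the costs of the unsuccessful stages, $\sum\xi_t$ is therefore a constant plus a sum of $i$ independent uniform variables, where $i$ is the number of successes.

This sum has a unimodal density bounded by $C/\sqrt i$. A shift by $z$ thus changes its law by at most $C|z|/\sqrt i$ in total variation. Averaging over the binomial variable $i$ proves the claim for $x=\bar x$.

For $x\ne\bar x$, use common coins, so that the states agree at the first success $\tau$. At that time the second coordinates differ by at most $|y-\bar y|+2B\tau$. Apply the previous case on $\{\tau\le j/2\}$. The complement has exponentially small probability.

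(ii) The difference $D_z$ commutes with every rule. For $|z|\le B$, the norm $\|D_zF_{\lfloor j/2\rfloor}\|$ is at most $C\|F\|/\sqrt{j+1}$ in the first case, by (i), and at most $C$ in the second. Applying (i) to the remaining rules gives

$$|D_zF_j(x,y)-D_zF_j(\bar x,\bar y)|\le C\varepsilon_j\qquad(|z|\le B,\ |y-\bar y|\le B). \tag{8}$$

Fix a state $x^\circ$. Put $\beta_j=D_BF_j(x^\circ,y)/B$ and $\chi(z)=D_zF_j(x^\circ,y)-\beta_jz$. Then $\chi$ is locally bounded, $\chi(0)=\chi(B)=0$, and by (8)

$$\chi(z+z')=\chi(z)+\chi(z')+O(\varepsilon_j)\qquad(|z|,|z'|\le B).$$

For $z\in[0,B]$ it follows that $2\chi(z)=\chi(\tilde z)+O(\varepsilon_j)$, where $\tilde z\in[0,B]$ is $2z$ or $2z-B$. Taking suprema gives $\chi=O(\varepsilon_j)$ on $[0,B]$, and then on $[-B,B]$. By (8),

$$D_zF_j(x,\bar y)=\beta_jz+O(\varepsilon_j)\qquad(x\in\mathcal X,\ |z|\le B,\ |\bar y-y|\le B).$$

Applying $K_{j+1}$ yields $\beta_{j+1}=\beta_j+O(\varepsilon_j)$.

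It remains to bound the oscillation of $d_j=F_j(\cdot,y)-\beta_jb_j$. With expectations taken under $K_{j+1}$, we have $b_{j+1}(x)=\mathbb E[\xi+b_j(x')]$, and hence

$$d_{j+1}(x)=\mathbb E\,d_j(x')+(\beta_j-\beta_{j+1})b_{j+1}(x)+O(\varepsilon_j).$$

By (2), $\operatorname{osc}b_j\le C$, and so $\operatorname{osc}d_{j+1}\le(1-\delta)\operatorname{osc}d_j+C\varepsilon_j$. As $\operatorname{osc}d_0\le2\varepsilon_0$, we obtain $\operatorname{osc}d_j\le C\varepsilon_j$.

The last assertion follows because $b_j=0$ for the risk neutral policy. □

The next lemma replaces the risk functional by an expected loss.

**Lemma 6** (Linearization)**.** *Let $\mathcal R\in\mathfrak R_\Lambda$, and let $\mathcal C$ be a convex set of laws on a bounded interval. Suppose that the law of $Y$ minimizes $\mathcal R$ on $\mathcal C$ and has a continuous distribution function $G$. Then there is $\sigma\in\mathcal S$ such that $\mathcal R_\sigma(Y)=\mathcal R(Y)$ and the law of $Y$ minimizes the expectation of*
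$$f_\sigma(y)=\int_0^y\sigma(G(z))\,dz$$
*on $\mathcal C$.*

*Proof.* Let $Y'$ have a law in $\mathcal C$, and couple $Y$ and $Y'$ comonotonically. Convexity gives $f_\sigma(Y')-f_\sigma(Y)\ge\sigma(G(Y))(Y'-Y)$. Hence

$$\mathcal R_\sigma(Y')\le\Psi(\sigma,Y'):=\mathcal R_\sigma(Y)+\mathbb Ef_\sigma(Y')-\mathbb Ef_\sigma(Y),$$

and $\sup_\sigma\Psi(\sigma,Y')\ge\mathcal R(Y')\ge\mathcal R(Y)$.

Let $\varrho$ be Lebesgue measure on $[0,1]$ plus the image under $G$ of Lebesgue measure on the given interval. By Helly's selection theorem, $\mathcal S$ is compact in $L^1(\varrho)$. The function $\Psi$ is affine and continuous in $\sigma\in\mathcal S$, and it is affine in the law of $Y'$. Under these conditions $\max_{\mathcal S}\inf_{\mathcal C}\Psi=\inf_{\mathcal C}\max_{\mathcal S}\Psi$ (Fan [11]).

So a single $\sigma$ satisfies $\Psi(\sigma,Y')\ge\mathcal R(Y)$ for all $Y'$. The choice $Y'=Y$ gives $\mathcal R_\sigma(Y)=\mathcal R(Y)$, and the other assertion follows. □

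## 5 The First Decision

Fix $n$ and a state $x$, and write $\mathcal R=\mathcal R_n$. Let $Y=Y_n$ be the outcome that the decision maker has in mind. It is generated by the optimal plan in the naive case, and by $K_n,\dots,K_1$ in the sophisticated case. By (A1), applied to the last stage, $Y$ has a density bounded by $C$.

In both cases the decision maker minimizes over a convex set of laws. Lemma 6 provides a spectrum $\sigma$ and a loss function $f$ with $f'=\sigma\circ G$. From now on, $u$ and $U_m$ refer to this $f$. Put $W_0(x,y)=f(y-h(x))$ and

$$W_m=\min_aP_aW_{m-1}\quad\text{(naive case)},\qquad W_m=K_mW_{m-1}\quad\text{(sophisticated case)}.$$

Thus $W_m(x,y)$ is the minimal, respectively the actual, value of $\mathbb Ef(y+Y_m)$. By Lemma 6 and dynamic programming, $\mathbb Ef(Y)=W_n(x,0)$, and

$$\text{the first action almost surely minimizes }a\mapsto P_aW_{n-1}(x,0). \tag{9}$$

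All estimates below are trivial for bounded $n$, so we assume that $n$ is large.

**Lemma 7** (A priori bounds)**.** *In the sophisticated case, $\operatorname{osc}b_n\le Cn^{-1/2}$, and $\Delta\le C/n$ almost surely under $K_n$. In both cases there is a constant $C_2$ such that*

$$\mathbb EA_n\le C\sqrt n,\qquad\mathbb E|Y|\le C\sqrt n,\qquad f'\ge\tfrac12\ \text{ on }[C_2\sqrt n,\infty). \tag{10}$$

*Proof.* Consider the sophisticated case. Since $\mathbb Ef'(Y)=\int\sigma=1$, convexity gives $W_n(x,z)-W_n(x,0)\ge z$. Apply Lemma 5(ii) at $y=0$ to $W_0$, which satisfies its second hypothesis up to a constant factor. The choices $z=\pm B$ show that $\beta_n$, and hence $\beta_{n-1}$, equals $1+O(n^{-1/2})$. Comparing the first action $a$ with $a^*(x)$ in (9), and using (A2), we obtain

$$\Delta(x,a)+\mathbb E_{x,a}b_{n-1}(x')\le\mathbb E_{x,a^*(x)}b_{n-1}(x')+C\sqrt{\Delta(x,a)/n}. \tag{11}$$

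This holds for every state and every large $n$. The average of the left side under $K_n$ is $b_n(x)$. Since $\Delta\ge0$, (2) yields

$$\operatorname{osc}b_n\le(1-\delta)\operatorname{osc}b_{n-1}+Cn^{-1/2},$$

so $\operatorname{osc}b_n\le Cn^{-1/2}$. Now (11) and (A2) give $\Delta\le C\sqrt{\Delta/n}$, that is, $\Delta\le C/n$. In particular $A_n\le C\log n$.

In the naive case, $\mathbb EY\le\mathcal R(Y)\le C\sqrt n$ by optimality and (7), so $\mathbb EA_n\le C\sqrt n$. In both cases (3) gives $\mathbb E|Y|\le C\sqrt n$. Finally, a spectrum bounded by $\Lambda$ is at least $1/2$ on $[1-\frac1{2\Lambda},1]$. The last claim follows from Markov's inequality. □

### 5.1 Regularity of the Value Function

The curvature of $U_n$ is at most of order $n^{-1/2}$. The following estimate shows that the remainder $r_m:=W_m-U_m$ is negligible at this order.

**Proposition 8** (Regularity)**.** *For $m\in\{n-1,n\}$ and $|z|\le B$, uniformly in the state,*

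$$|r_m(\cdot,0)|\le C\log n,\qquad|D_zr_m(\cdot,0)|\le Cn^{-1/12},\qquad[r_m]_0\le Cn^{-3/4}.$$

*Proof.* Put $e_m=r_{m+1}-P_*r_m$. By (5),

$$e_m=W_{m+1}-P_*W_m+O(1/m), \tag{12}$$

and for $L<m$,

$$r_m=P_*^Lr_{m-L}+\sum_{j<L}P_*^je_{m-1-j}. \tag{13}$$

*The sophisticated case.* By Lemmas 5(ii) and 7, $W_m$ is locally affine up to $O(m^{-1/2})$, with bounded slope. Since $\Delta\le C/m$ under $K_{m+1}$, (4) and (12) give $\|e_m\|\le C/m$. Moreover $\|r_1\|\le C$. Apply Lemma 5 to (13) with $L=m-1$. The three quantities are then of order $\log n$, $n^{-1/2}\log n$ and $n^{-1}\log n$, respectively.

*The naive case.* Lemma 4(i), together with Lemma 4(ii) for the risk neutral policy, gives $\|r_m\|\le C$ for all $m\ge1$. Let $L=\lfloor n^{3/4}\rfloor$ and define the shrinking regions

$$Q_i=\big\{(m,y):\ n-(10-i)L\le m\le n,\ \ |y|\le(10-i)\sqrt n\big\},\qquad i=0,\dots,6.$$

By (10) there is a constant $\gamma>0$ with $u'\ge\gamma$ on $Q_0$. In the rest of this proof, $x$ denotes an arbitrary state.

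**Step 1: first differences.** The idea is that an optimal policy is almost risk neutral on some long block of stages, and that such a block smooths out a shift of the cost.

Let $(m,y)$ lie in $Q_1$, or within distance $B$ of it in the second coordinate. Let $(x_t,y_t)$ be the trajectory of a policy that is optimal for $W_m(x,y)$, where $y_t=y+\sum_{j<t}\xi_j$. For $t\le\ell:=\lfloor\sqrt n/(4B)\rfloor$, the point $(m-t,y_t)$ stays in $Q_0$. There the right side of (5) is at least $\gamma\Delta/2-C/n$. The process $W_{m-t}(x_t,y_t)$ is a martingale and $r$ is bounded, so

$$\mathbb EA_\ell\le C. \tag{14}$$

The same policy can be used for $t$ stages from the starting point $y+z$. Hence, for $|z|\le B$,

$$D_zW_m(x,y)\le\mathbb E\,D_zW_{m-t}(x_t,y_t).$$

By (14), $\mathbb E|y_t-y|\le Cn^{1/4}$ for $t\le\ell$. The bounds on the derivatives of $u$ then give $\mathbb E\,D_zU_{m-t}(x_t,y_t)=D_zU_m(x,y)+O(n^{-1/4})$. Therefore

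$$D_zr_m(x,y)\le\mathbb E\,D_zr_{m-t}(x_t,y_t)+Cn^{-1/4}. \tag{15}$$

Let $p=\lfloor n^{1/6}\rfloor$. By (14) there is a deterministic block $\{t-p,\dots,t-1\}$, with $t\le\ell$, on which $\sum\mathbb E\Delta_j\le Cp/\ell$. On this block,

$$\sum\mathbb E\sqrt{\Delta_j}\le Cp/\sqrt\ell\le Cn^{-1/12}.$$

Replace the transitions of the block by risk neutral ones, one at a time and starting from the last. By (A2) and Lemma 5(i),

$$\mathbb E\,D_zr_{m-t}(x_t,y_t)=\mathbb E\,D_zP_*^pr_{m-t}(x_{t-p},y_{t-p})+O(n^{-1/12})=O(n^{-1/12}).$$

Insert this in (15), and then exchange the roles of $y$ and $y+z$. We obtain

$$|D_zr_m(x,y)|\le Cn^{-1/12}\qquad\big((m,y)\in Q_1,\ |z|\le B\big). \tag{16}$$

**Step 2: dependence on the state.** If $(m-1,y)\in Q_1$, then (16) gives

$$W_m(x,y)=\min_a\big\{u'(m-1,y)\,\Delta(x,a)+\mathbb E_{x,a}W_{m-1}(x',y)\big\}+O(n^{-1/12}).$$

The first term in braces is nonnegative and vanishes at $a^*(x)$. So (2) implies

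$$\operatorname{osc}W_m(\cdot,y)\le(1-\delta)\operatorname{osc}W_{m-1}(\cdot,y)+Cn^{-1/12}.$$

These oscillations are bounded, and $L$ iterations reduce them to $O(n^{-1/12})$ on $Q_2$. Together with (16), this shows that $[r_m]_y\le Cn^{-1/12}$ on $Q_2$.

**Step 3: quadratic improvement.** Suppose that $[r_m]_y\le\varepsilon$ on $Q_i$, where $2\le i\le5$ and $\varepsilon=O(n^{-1/12})$. By (16), the affine function approximating $r_m$ has slope $O(n^{-1/12})$. On $Q_i$, the function $W_m$ is thus locally affine up to $O(\varepsilon+n^{-1/2})$, with slope at least $\gamma/2$. By (4),

$$0\ge W_{m+1}-P_*W_m\ge\inf_{d\ge0}\Big\{\tfrac\gamma2d-C(\varepsilon+n^{-1/2})\sqrt d\Big\}\ge-C(\varepsilon^2+1/n).$$

So $e_m=O(\varepsilon^2+1/n)$ on $Q_i$, while $e_m$ is bounded everywhere.

Now let $(m,y)\in Q_{i+1}$. Split each $e_{m-1-j}$ in (13) into its restriction to $Q_i$ and the rest. Lemma 5 applies to the first part. The second part matters only if the risk neutral martingale travels a distance $\sqrt n-B$ in fewer than $L$ steps. By Azuma's inequality, this has probability at most $2\exp(-n^{1/4}/C)$. Hence

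$$[r_m]_y\le Cn^{-3/4}+C\varepsilon^2\log n\qquad\text{on }Q_{i+1}.$$

Starting from the exponent $1/12$ on $Q_2$, we obtain the exponents $1/7$, $1/4$, $2/5$ and $3/4$ on $Q_3$, $Q_4$, $Q_5$ and $Q_6$. □

### 5.2 The Price of Variance

We can now identify the decision. To leading order it solves a mean–variance problem, in which the risk functional enters only through the number $\mathcal R_n(N)$.

**Theorem 9** (The first decision)**.** *Assume (A1)–(A3), and let the functionals belong to $\mathfrak R_\Lambda$. Put $\theta_n=\mathcal R_n(N)/(s\sqrt n)$. With $n$ stages left, the action $a$ of a naive or sophisticated decision maker in the state $x$ almost surely minimizes*
$$\Delta(x,\cdot)+\tfrac{\theta_n}2\,\Gamma(x,\cdot)$$
*up to an error $O(n^{-1-1/48})$. Its expected excess cost is*

$$\Delta(x,a)=\frac{\kappa(x)\,\mathcal R_n(N)^2}{s^2\,n}+O(n^{-1-1/48}). \tag{17}$$

*Proof.* We first compute the slope and the curvature of $u$ at $(n,0)$.

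**The slope.** Since $\mathbb Ef'(Y)=1$ and $Y$ has a bounded density,

$$W_n(x,z)-W_n(x,0)\le\mathbb Ef(Y+z)-\mathbb Ef(Y)\le z+Cz^2.$$

By Proposition 8, the left side is $u'(n,0)z+O(n^{-1/12})$ for $|z|\le B$. The choices $z=\pm n^{-1/24}$ give

$$u'(n,0)=1+O(n^{-1/24}). \tag{18}$$

**The curvature.** Couple $Y$ comonotonically with $Z=\sqrt nN$, so that $f'(Y)=\sigma(\Phi(N))$. By (3), the quantiles of $Y$ are at least those of $M_n-\|h\|$. Lemma 4(iii) and (10) therefore give

$$\mathbb E(Z-Y)^+\le Cn^{1/3}. \tag{19}$$

With $d=n^{5/12}$, the monotonicity of $f'$ yields

$$\mathbb E\big(f'(Z)-f'(Y)\big)^+\le\mathbb E\big[f'(Z)-f'(Z-d)\big]+\Lambda\,\mathbb P(Z-Y>d)\le Cn^{-1/12}.$$

By (18), the means of $f'(Z)$ and $f'(Y)$ differ by $O(n^{-1/24})$. So their $L^1$ distance is $O(n^{-1/24})$. As both are bounded,

$$\|f'(Z)-f'(Y)\|_{L^2}\le Cn^{-1/48}. \tag{20}$$

Gaussian integration by parts now gives

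$$\sqrt n\,u''(n,0)=\mathbb E[f'(Z)N]=\mathcal R_\sigma(N)+O(n^{-1/48}).$$

We must still replace $\mathcal R_\sigma(N)$ by $\mathcal R(N)$. Convexity and Proposition 8 give

$$\mathbb E[f'(Z)(Y-Z)]\le\mathbb Ef(Y)-\mathbb Ef(Z)\le C\log n.$$

By (19), it follows that $\mathbb E[f'(Z)(Y-Z)^+]\le Cn^{1/3}$. On $\{N\ge C_2\}$ we have $f'(Y)\le2\Lambda f'(Z)$, by (10). On $\{N<C_2\}$ we have $Y\le C\sqrt n$, by comonotonicity, (10) and Markov's inequality. Using (20),

$$
\begin{aligned}
\mathbb E[f'(Y)(Y-Z)]&\le2\Lambda\,\mathbb E[f'(Z)(Y-Z)^+]+\mathbb E\big[|f'(Y)-f'(Z)|\,(C\sqrt n+|Z|)\big]\\
&\le Cn^{1/2-1/48}.
\end{aligned}
$$

The left side equals $\mathcal R(Y)-\sqrt n\,\mathcal R_\sigma(N)$, because $\mathcal R_\sigma(Y)=\mathcal R(Y)$. By (7) it is at least $\sqrt n\,(\mathcal R(N)-\mathcal R_\sigma(N))-C$. Since $\mathcal R_\sigma\le\mathcal R$, we conclude that

$$\sqrt n\,u''(n,0)=\mathcal R(N)+O(n^{-1/48}). \tag{21}$$

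**The action.** Proposition 8, Taylor's formula and (18) give, for all $x'$ and $|z|\le B$,

$$W_{n-1}(x',z)=\alpha+\beta z+\tfrac12u''(n,0)\big(z^2+k(x')\big)+O(n^{-3/4}),\qquad\beta=1+O(n^{-1/24}).$$

Put $\theta=u''(n,0)/\beta\ge0$. By (21), $\theta=\theta_n+O(n^{-1/2-1/48})$. By (A2), every action $a$ satisfies

$$\beta^{-1}(P_a-P_*)W_{n-1}(x,0)=\Delta+\tfrac\theta2\Gamma+O\big(n^{-3/4}\sqrt\Delta\big).$$

By (9), the chosen action minimizes the left side. Comparison with $a^*(x)$ shows that it has $\Delta\le C/n$. The minimizer in (A3) satisfies the same bound. Comparison with that minimizer gives, for the chosen action,

$$\Delta+\tfrac\theta2\Gamma=-\kappa(x)\theta^2+O(n^{-5/4}). \tag{22}$$

Since $\Gamma=O(n^{-1/2})$, we may replace $\theta$ by $\theta_n$ at a cost of $O(n^{-1-1/48})$. This proves the first assertion.

Finally, let $\eta=n^{-1/8}$. By (A3),

$$\Delta+\tfrac12(1\pm\eta)\theta\,\Gamma\ge-\kappa(x)(1\pm\eta)^2\theta^2-Cn^{-3/2}.$$

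Subtracting (22) and dividing by $\eta$ gives $\theta\Gamma/2=-2\kappa(x)\theta^2+O(n^{-9/8})$. Inserting this in (22) yields $\Delta=\kappa(x)\theta^2+O(n^{-9/8})$, and (17) follows. □

## 6 The Price of Time Inconsistency

The following theorem is the main result. It evaluates the policy that is actually carried out.

**Theorem 10** (Price of time inconsistency)**.** *Assume (A1)–(A3), and let $\mathcal R,\mathcal R_1,\dots,\mathcal R_T\in\mathfrak R_\Lambda$.*

*(i) Both the minimum of $\mathcal R(S_T)$ over all policies and its value under the risk neutral policy equal*
$$Tg+s\sqrt T\,\mathcal R(N)+O(1).$$

*(ii) Every naive and every sophisticated policy for $\mathcal R_1,\dots,\mathcal R_T$ satisfies*

$$\mathcal R(S_T)=Tg+s\sqrt T\,\mathcal R(N)+\frac{\bar\kappa}{s^2}\sum_{n=1}^T\frac{\mathcal R_n(N)^2}{n}+O(1). \tag{23}$$

*In particular, if $\mathcal R_n=\mathcal R$ for all $n$, then*

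$$\mathcal R(S_T)-\min_\pi\mathcal R(S_T^\pi)=\frac{\bar\kappa}{s^2}\,\mathcal R(N)^2\log T+O(1).$$

*The error terms depend only on the decision problem and on $\Lambda$.*

*Proof.* Part (i) is (7).

For (ii), Theorem 9 gives $\Delta_t\le C/(T-t)$. By Lemma 4(ii) and (1),

$$\mathcal R(M_T)=\sqrt T\,\mathcal R(N)+O(1). \tag{24}$$

The errors in (17) are summable. With $\omega_t=\mathcal R_{T-t}(N)^2/(T-t)$, we thus have almost surely

$$A_T=\sum_{t<T}\omega_t\,\kappa(x_t)+O(1). \tag{25}$$

To average out the state, put $w_T=0$ and

$$w_t=\sum_{j=t}^{T-1}\omega_jP_*^{j-t}(\kappa-\bar\kappa).$$

By (2) and the inequality $(T-t)/(T-j)\le1+j-t$, we have $\|w_t\|\le C/(T-t)$. Moreover,

$$
\begin{aligned}
\omega_t\big(\kappa(x_t)-\bar\kappa\big)={}&\big[w_t(x_t)-w_{t+1}(x_{t+1})\big]+\big[w_{t+1}(x_{t+1})-P_{a_t}w_{t+1}(x_t)\big]\\
&+(P_{a_t}-P_*)w_{t+1}(x_t).
\end{aligned}
$$

The first terms telescope. The second terms are martingale differences of size $O(1/(T-t))$. The third terms are $O((T-t)^{-3/2})$, by (A2). Hence $A_T-\bar\kappa\sum_t\omega_t$ is bounded in $L^2$.

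The functional $\mathcal R$ is translation equivariant and Lipschitz on $L^1$. So (3) and (24) give (23). □

The functional that judges the outcome in (23) need not be the one that produced it. This turns the preference reversals of [18, Section 7] into a unanimous verdict.

**Corollary 11.** *Assume (A1)–(A3) and $\bar\kappa>0$, and let $\mathcal R\in\mathfrak R_\Lambda$ differ from the expectation. For all sufficiently large $T$, every functional in $\mathfrak R_\Lambda$ strictly prefers the risk neutral policy to every naive and every sophisticated policy that uses $\mathcal R$ at all stages.*

*Proof.* By Theorem 10, the difference of the two risks is $\bar\kappa s^{-2}\mathcal R(N)^2\log T+O(1)$, uniformly in the judging functional. □

*Remark 12.* Without mixing, the loss can be linear in $T$. Let a fair coin lead either to an absorbing state without costs or to a decision. There, one action leads to a cost of $3$ per stage forever. The other leads, with equal probabilities, to a cost of $0$ or $4$ per stage forever. At the decision, $\mathsf{AV@R}_{1/2}$ prefers the first action. Seen from the start, its risk per stage tends to $3$, while that of the second action tends to $2$.

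## 7 Updated Preferences

Pflug and Pichler argue that information must change the decision maker's preferences. Theorem 9 makes this quantitative. In the naive case it concerns one optimization problem at a time, and it is uniform over $\mathfrak R_\Lambda$. The functional may therefore depend on the observed history.

**Theorem 13** (Updating rules)**.** *Assume (A1)–(A3). Let $\mathcal R\in\mathfrak R_\Lambda$ have the form $\varepsilon\,\mathbb E+(1-\varepsilon)\tilde{\mathcal R}$, with $0<\varepsilon\le1$ and $\tilde{\mathcal R}$ coherent. Suppose that a naive decision maker uses at stage $t$ a functional $\mathcal R^{(t)}\in\mathfrak R_\Lambda$ that depends measurably on the history. Put*

$$\Xi_T=\frac1{s^2}\,\mathbb E\sum_{t<T}\frac{\kappa(x_t)\,\mathcal R^{(t)}(N)^2}{T-t}.$$

*Then*

$$\varepsilon\,\Xi_T-C\ \le\ \mathcal R(S_T)-\min_\pi\mathcal R(S_T^\pi)\ \le\ \Lambda\,\Xi_T+C.$$

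*Proof.* Relations (24) and (25) remain valid, now with random weights $\omega_t$. Thus $\mathbb EA_T=\Xi_T+O(1)$. Since $A_T\ge0$,

$$\mathcal R(M_T)+\varepsilon\,\mathbb EA_T\le\mathcal R(M_T+A_T)\le\mathcal R(M_T)+\Lambda\,\mathbb EA_T.$$

The assertion follows from (3) and Theorem 10(i). □

Under these assumptions, an updating rule has bounded loss if and only if $\Xi_T$ is bounded. If $\kappa$ is bounded away from zero, bounded loss forces risk aversion to fade: the average of $\mathbb E\,\mathcal R^{(t)}(N)^2$, with weights proportional to $1/(T-t)$, must be $O(1/\log T)$.

## 8 Summary and Outlook

For problems satisfying (A1)–(A3) and functionals in $\mathfrak R_\Lambda$, we have determined the cost of keeping the same risk functional up to a bounded error. It is proportional to $\log T$, and it is the same for naive and for sophisticated decisions. Its coefficient is the product of a factor $\bar\kappa/s^2$ from the decision problem and a factor $\mathcal R(N)^2$ from the preferences. When this coefficient is positive, the risk neutral policy eventually does better.

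The assumptions enter the proof at identifiable places. The bound on the spectra makes the remainder $W_m-U_m$ of the optimal value function bounded. It excludes, for example, the Entropic Value-at-Risk. The condition on the distribution of the costs provides the smoothing, and it excludes lattice costs. Whether the same coefficient appears in these cases remains open.

## Appendix

### An Example: Costly Hedging

Consider a problem with a single state. At each stage the decision maker hedges a fraction $a\in[-\frac12,\frac12]$ of an exposure and pays a quadratic fee. The stage cost is

$$c=\tfrac12a^2+(1-a)X,$$

where the exposures $X$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

The law of $c$ is uniform on an interval of length at least $\sqrt3$, whose endpoints are Lipschitz in $a$. We find $g=0$, $h=k=0$, $a^*=0$, $s=1$, and

$$\Delta(a)=\tfrac12a^2,\qquad\Gamma(a)=-2a+a^2+\tfrac14a^4.$$

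So (A1) holds, and Remark 2 gives (A2) and (A3) with $\bar\kappa=\frac12$.

Let $\mathcal R=\mathsf{AV@R}_\alpha$ with $0<\alpha<1$, and put

$$\lambda=\mathcal R(N)=\frac{\varphi(\Phi^{-1}(\alpha))}{1-\alpha}.$$

By Theorem 9, both the naive and the sophisticated decision maker hedge the fraction $(\lambda+o(1))/\sqrt n$ when $n$ stages remain. By Theorem 10, the resulting risk is

$$\mathsf{AV@R}_\alpha(S_T)=\lambda\sqrt T+\tfrac12\lambda^2\log T+O(1).$$

Never hedging gives $\lambda\sqrt T+O(1)$, and so does the optimal plan. For $\alpha=0.95$ we have $\lambda\approx2.06$, and the loss from keeping the risk level fixed grows like $2.13\log T$.
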